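# Minimax-Optimal Multiclass Learning from Random Label-Subset Membership Queries at Every Risk Level

Claude

*Autonomous unpublished manuscript*

**Abstract**—When exact labels are hard to collect, an annotator can be asked whether the class lies in a random set of $m$ of the $k$ labels. For this protocol and a general bounded loss, Su, Li, Hua, and Yang proved an excess-risk bound of order $k\sqrt{m/((k-m)n)}$ from $n$ responses. That bound does not improve when the model contains an accurate predictor. This paper determines the minimax rate, up to universal constants, at every level $R^*$ of the best risk. With $r=\min\{m,k-m\}$, the number of queries needed for excess risk $\varepsilon$ over $M$ predictors, with confidence $1-\delta$, is

$$\Theta\!\left(\frac{r-1+k(R^*+\varepsilon)^{1/r}}{\varepsilon^2}\,\log\frac M\delta\right).$$

At zero risk the convergence rate therefore involves the fractional exponent $r/(2r-1)$. The upper bound uses an unbiased risk rewriting that is nonlinear in the loss. It extends to infinite classes and requires no knowledge of $R^*$. The lower bound holds for all learners.

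**Index Terms**—Weak supervision, label-subset membership queries, nonlinear risk rewriting, optimistic rates, minimax lower bounds.

## I. Introduction

Exact annotation is often the most expensive part of building a classifier. Weakly supervised learning replaces it with cheaper observations, such as candidate sets [2] or complementary labels [3], [4]. To judge whether the replacement is worthwhile, one needs to know how many weak observations a given accuracy requires.

Su, Li, Hua, and Yang [1] studied a protocol that collects one bit per example. For a hidden label $y\in\{1,\dots,k\}$, a uniformly random set $L$ of $m$ labels is drawn, and the learner receives $(x,L,s)$ with $s=\mathbf 1\{y\in L\}$. They expressed the supervised risk as a weighted difference of two response-conditioned means. Their Theorem 2 bounds the excess risk of the resulting empirical minimizer by a constant times

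$$\Big(\frac m{\sqrt{n_1}}+\frac{m-1}{\sqrt{n_0}}\Big)\Big(\Gamma+\sqrt{\log(4/\delta)}\Big).\tag{1}$$

Here $n_1,n_0$ count the two responses, and $\Gamma$ is a Rademacher constant, which is $O(\sqrt{\log M})$ for $M$ predictors. At typical values of $n_1,n_0$, the first factor has order $k\sqrt{m/((k-m)n)}$.

With ordinary labels, the rate improves from $n^{-1/2}$ to $n^{-1}$ as the best risk $R^*$ tends to zero. Bound (1) shows no such effect, and it comes with no lower bound. We ask how much of this improvement survives the query mechanism.

We answer the question for every $k$ and $m$. Put $r=\min\{m,k-m\}$ and

$$V(\tau)=r-1+k\tau^{1/r},\qquad \Psi(\tau,u)=\sqrt{V(\tau)\,u}+(ku)^{r/(2r-1)}.\tag{2}$$

Over bounded losses, classes of size $M$, and distributions with $R^*\le\tau$, the minimax excess risk has order

$$\min\Big\{1,\ \Psi\Big(\tau,\frac{\log(M/\delta)}n\Big)\Big\}.$$

The exponent $1/r$ comes from comparing two estimators. Suppose that $m=r$ and that a prediction is penalized on a set $A$ of $t$ labels with total probability $\tau$. Counting the labels in $L\cap A$ estimates this probability with variance about $t$. Alternatively, a positive response with $L\subseteq A$ proves that $y\in A$. Reweighting this event gives variance about $\tau(k/r)(k/t)^{r-1}$, provided $t\ge r$. The two estimators break even near $t=V(\tau)$. We choose between them separately on each level set of the loss, and we prove that no learner does better.

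Our contributions are the following.

- We derive an exact risk rewriting whose variance is $O(V(\tau))$ at risk level $\tau$. This order is optimal, and rewritings that are linear in the loss cannot attain it in general.
- We prove a uniform-deviation bound and an excess-risk bound for arbitrary hypothesis classes, with a learner that adapts to $R^*$.
- We prove a lower bound that matches in $k,m,n,M,\delta$, and $R^*$ simultaneously. It also applies to non-uniform random queries.

Section II discusses earlier work. Section III gives the risk rewriting, Section IV the upper bounds, and Section V the lower bound. The proofs are in the appendices.

## II. Related Work

### A. Unbiased risk recovery

Van Rooyen and Williamson [5] correct a loss by a linear inverse of the corruption channel, and they give general upper and lower bounds. The estimators for complementary labels [3], multiple complementary labels [4], and subset queries [1] are also linear in the loss. Our estimator for small level sets is that of Feng et al. [4], applied to one response group. Our estimator for large level sets is an instance of Horvitz–Thompson weighting [6]. Non-negative correction of an empirical risk is due to Kiryo et al. [7].

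### B. Query-based and one-bit supervision

Random membership questions appear in distribution estimation under subset privacy [8], and a factor $k$ is the familiar price of one-bit observations in such problems [9]. For the zero-one loss in the realizable case, sample sizes nearly linear in $1/\varepsilon$ are known for candidate sets [10] and bandit feedback [11]. Hutton, Melrod, and Shao [12] obtain such bounds when the learner chooses its subset queries. These results do not cover general bounded losses, for which Theorem 3 rules out a $1/\varepsilon$ dependence under random queries whenever $r\ge2$.

### C. Optimistic rates and uniform estimation

Bounds that improve with the best risk are known for smooth and self-bounding losses [13], [14], multiclass classification [15], and label proportions [16]. Our use of covers of the square root of the loss follows the self-bounding idea of [13], [14]. Combining chaining with a robust mean estimator for each increment follows Bartl and Mendelson [17]. The selection of the risk level is in the spirit of Lepski's method, and the lower bound uses the reductions of Assouad and Le Cam [18].

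### D. Position of the present work

We keep the observation model and the target risk of [1]. For $r=1$, our rate is the supervised optimistic rate with $n/k$ examples. For constant $R^*$, a linear estimator suffices. The main new content is the regime $r\ge2$ with small risk: the level-set estimator, the function $V$, and the matching construction.

## III. Random Label-Subset Queries and Level-Set Risk Recovery

### A. Problem Setting

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and let $1\le m\le k-1$. Let $\mathcal F$ be a class of functions $f:\mathcal X\to\mathbb R^k$, and let $\ell:\mathbb R^k\times\mathcal Y\to[0,1]$ be a loss. Other bounded losses are covered by rescaling. Write

$$a_f(x)=\big(\ell(f(x),j)\big)_{j\in\mathcal Y},\qquad R(f)=\mathbb E\,\ell(f(x),y),\qquad R^*=\inf_{f\in\mathcal F}R(f).$$

The letters $c,C$ denote positive universal constants that may change between occurrences. We assume the usual measurability of suprema and selections. We use repeatedly that $V$ is increasing and satisfies

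$$V(\lambda\tau)\le\lambda V(\tau)\ \ (\lambda\ge1),\qquad V(\tau+\xi)\le V(\tau)+k\xi^{1/r},\qquad V(\tau)\ge k\tau\ \ (\tau\le1).\tag{3}$$

### B. Data Generation Process

**Assumption 1** ([1]). The latent pairs $(x_i,y_i)$, $i\le n$, are i.i.d. The sets $L_i$ are independent uniform $m$-subsets of $\mathcal Y$, independent of these pairs. The learner observes $(x_i,L_i,s_i)$ with $s_i=\mathbf 1\{y_i\in L_i\}$.

Replacing $(L,s)$ by $(\mathcal Y\setminus L,1-s)$ loses no information. Except when discussing the estimator of [1], we therefore take $|L|=r\le k/2$.

For $A\subseteq\mathcal Y$, define

$$\Lambda_A(L,s)=\frac{ks}r\cdot\frac{(k-1)|L\cap A|-(r-1)|A|}{k-r}.$$

If $|A|\ge r$, define also

$$\Pi_A(L,s)=w_{|A|}\,s\,\mathbf 1\{L\subseteq A\},\qquad w_j=\binom kr\Big/\binom{j-1}{r-1}.$$

**Lemma 1.** *Given $y$, both $\Lambda_A$ and $\Pi_A$ have mean $\mathbf 1\{y\in A\}$. Moreover, $|\Lambda_A|\le2k$ and*

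$$\mathbb E[\Lambda_A^2\mid y]\le\frac kr\mathbf 1\{y\in A\}+4|A|,\qquad \mathbb E[\Pi_A^2\mid y]=w_{|A|}\mathbf 1\{y\in A\}.$$

The term $4|A|$ is present even when no loss is incurred. The estimator $\Pi_A$ has no such term, but its weight is large when $A$ is small.

### C. Risk Rewriting and Empirical Objective

Fix a level $\tau\in(0,1]$, and set

$$t=\min\{k,\ r+\lfloor k\tau^{1/r}\rfloor\},\qquad U_A=\begin{cases}\Lambda_A,&|A|<t,\\ \Pi_A,&|A|\ge t.\end{cases}$$

For $b\in[-1,1]^k$, define

$$T_\tau(b;L,s)=\int_0^1\Big(U_{\{j:\,b_j>\alpha\}}(L,s)-U_{\{j:\,b_j<-\alpha\}}(L,s)\Big)\,d\alpha.\tag{4}$$

The integrand is piecewise constant, so (4) can be evaluated by sorting $b$.

**Theorem 1 (Level-set risk rewriting).** *For every $b\in[-1,1]^k$ and $y\in\mathcal Y$,*

$$\mathbb E[T_\tau(b;L,s)\mid y]=b_y,\qquad \mathbb E[T_\tau(b;L,s)^2\mid y]\le5V(\tau)\Big(4+\frac{b_y^2}\tau\Big).$$

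*If $b\ge0$, then $|T_\tau(b;L,s)|\le2V(\tau)/\tau$. In particular,*

$$R(f)=\mathbb E\,T_\tau(a_f(x);L,s),$$

*and this estimator has variance at most $25V(\tau)$ whenever $R(f)\le\tau$.*

The corresponding empirical objective is

$$\widehat R_\tau(f)=\frac1n\sum_{i=1}^nT_\tau(a_f(x_i);L_i,s_i).$$

For a finite class and a known risk level, minimizing it is enough.

**Corollary 1.** *Let $|\mathcal F|\le M$, $\varepsilon>0$, and $\max\{R^*,\varepsilon\}\le\tau\le1$. If $n\ge CV(\tau)\varepsilon^{-2}\log(2M/\delta)$, then with probability at least $1-\delta$, every minimizer of $\widehat R_\tau$ has excess risk at most $\varepsilon$.*

## IV. Risk Correction and Excess-Risk Bound

### A. Limits of Linear Estimators and Scalar Corrections

We first show that the second moment in Theorem 1 is optimal and that nonlinearity is needed to obtain it.

**Proposition 1.** *Let $r\ge2$, and let $T(b;L,s)$ satisfy $\mathbb E[T(b;L,s)\mid y]=b_y$ for all $b\in[0,1]^k$ and all $y$.*

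1. *For each $\tau\in(0,1]$, there are $b\in\{0,1\}^k$ and a label distribution with $\mathbb Eb_y\le\tau$ and $\mathbb ET^2\ge cV(\tau)$.*
2. *If $T$ is linear in $b$, there are $b\in\{0,1\}^k$ and $y$ with $b_y=0$ and $\operatorname{Var}(T\mid y)\ge k/16$.*

Scalar correction of the estimator of [1] does not remove its variance at zero risk. Let $y=1$ always, let $x$ be a fair bit, and let $a_f(x)_j=x\mathbf 1\{j\ne1\}$, so that $R(f)=0$. That estimator equals $(m-1)(\bar x_1-\bar x_0)$, where $\bar x_1,\bar x_0$ are the means of $x$ in the two response groups. Given the responses, it is symmetric about zero with variance $(m-1)^2(n_1^{-1}+n_0^{-1})/4$. A correction that leaves positive values unchanged retains at least half of this mean squared error.

### B. The Corrected Estimator

To handle infinite classes, we split the loss into increments and clip the estimate of each increment.

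**Definition 1 (Entropy sum).** Let $q=\lceil\log_2(2n)\rceil$. Let $\mathcal N_l$ be the largest, over $x_1,\dots,x_{2n}$, of the $2^{-l}$-covering numbers in the maximum norm of

$$\Big\{\big(\sqrt{\ell(f(x_i),j)}\big)_{i\le2n,\ j\le k}:f\in\mathcal F\Big\}.$$

Define

$$\mathcal J=\sum_{l=1}^q2^{-l}\sqrt{\log\mathcal N_l},\qquad D=\mathcal J^2+\log\frac2\delta.$$

**Lemma 2.** *Fix at most $2n$ instances, and regard $a_f$ as the array $(\ell(f(x_i),j))_{i,j}$. There are decompositions*

$$a_f=\sum_{l=1}^q2^{3-l}b_{f,l}+e_f,\qquad |b_{f,l}|\le\sqrt{a_f},\qquad 0\le e_f\le4\sqrt{a_f/n},$$

*with entrywise inequalities, such that $b_{f,l}$ takes at most $\mathcal N_l^2$ values as $f$ varies.*

The learner fixes such a decomposition using $x_1,\dots,x_n$ only. Write $b_{f,l,i}$ for the $i$th row of $b_{f,l}$, and set

$$z_l=2\log\mathcal N_l+l+\log\frac8\delta,\qquad K=\sum_{l=1}^q2^{-l}\sqrt{z_l},\qquad \xi_\tau=128K\sqrt{\frac{V(\tau)}n}.$$

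Subadditivity of the square root gives $1/2\le K\le C\sqrt D$.

**Definition 2 (Corrected estimator and learner).** Let $[\,\cdot\,]_B$ denote clipping to $[-B,B]$, and let $B_l=5\sqrt{nV(\tau)/z_l}$. Define

$$\widetilde R_\tau(f)=\sum_{l=1}^q\frac{2^{3-l}}n\sum_{i=1}^n\big[T_\tau(b_{f,l,i};L_i,s_i)\big]_{B_l}.$$

Call $\tau\in(0,1]$ *admissible* if $\xi_\tau\le\tau/16$. Among the admissible levels in $\{1,\frac12,\frac14,\dots\}$, let $\hat\tau$ be the largest one satisfying

$$\min_{f\in\mathcal F}\widetilde R_\tau(f)>\frac{3\tau}8.\tag{5}$$

If none satisfies (5), let $\hat\tau$ be the smallest of them. The learner returns a minimizer $\hat f$ of $\widetilde R_{\hat\tau}$. If no level is admissible, it returns any member of $\mathcal F$.

The minima exist because $\widetilde R_\tau$ takes finitely many values. The ratio $\xi_\tau/\tau$ increases to infinity as $\tau\downarrow0$. Hence the admissible dyadic levels, when there are any, form a set $\{1,\frac12,\dots,\tau_{\min}\}$.

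### C. Generalization and Excess-Risk Bound

**Theorem 2 (Uniform deviation and excess risk at every risk level).** *Let Assumption 1 hold, and fix $\delta\in(0,1)$.*

1. *For each admissible $\tau$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$|\widetilde R_\tau(f)-R(f)|\le C\sqrt{\frac{V(\tau)D}n}\,\Big(1+\frac{R(f)}\tau\Big).$$
2. *For every $n\ge1$, with probability at least $1-\delta$,*
$$R(\hat f)-R^*\le C\left[\sqrt{\frac{\big(r-1+k(R^*)^{1/r}\big)D}n}+\Big(\frac{kD}n\Big)^{\frac r{2r-1}}\right].$$

The entropy sum is controlled by the usual complexity measures. We say that a class has *Rademacher constant* $\Gamma$ if its empirical Rademacher complexity is at most $\Gamma/\sqrt N$ on every sample of every size $N$.

**Corollary 2.** *Theorem 2 holds with the following bounds on $\mathcal J$.*

- *If $|\mathcal F|\le M$, then $\mathcal J^2\le\log M$.*
- *If the functions $(x,y)\mapsto\ell(f(x),y)$ have pseudo-dimension at most $d$, where $d\ge1$, then $\mathcal J^2\le Cd\log(nk)$.*
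- *If the functions $(x,y)\mapsto\sqrt{\ell(f(x),y)}$ have Rademacher constant $\Gamma\ge1$, then $\mathcal J^2\le C\Gamma^2\log^4(nk)$.*

The last case suits losses whose square root is Lipschitz, such as the softmax squared error in [1]. If only the loss itself has Rademacher constant $\Gamma$, apply that case to $(1+\ell)/2$, whose square root is a 1-Lipschitz function of $\ell$. The excess risk is then at most

$$C\sqrt{k/n}\,\big(\Gamma\log^2(nk)+\sqrt{\log(2/\delta)}\big).$$

This removes a factor $\sqrt{mk/(k-m)}$ from (1), at the price of a logarithmic factor on $\Gamma$. For finite classes there is no such price.

## V. Minimax Optimality

### A. Lower Bound

**Theorem 3.** *Let $k\ge2$, $1\le m\le k-1$, $n\ge1$, $M\ge2$, $0<\delta\le1/8$, and $0\le\tau\le1$. There are a $[0,1]$-valued loss, 1-Lipschitz in the maximum norm, and a class with $|\mathcal F|\le M$ that have the following property. For every learner, possibly randomized and with output $\hat f$ outside $\mathcal F$, some distribution with $R^*\le\tau$ satisfies*

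$$\Pr\left[R(\hat f)-R^*\ge c\min\Big\{1,\Psi\Big(\tau,\frac{\log(M/\delta)}n\Big)\Big\}\right]>\delta.$$

*The same holds if the uniform query law is replaced by any given law on $m$-subsets, independent of $(x,y)$. For $r\ge2$, the loss may instead be taken to be the top-$h$ error for a suitable $h$.*

**Corollary 3 (Sample complexity).** *Let $0<\varepsilon\le c$, $0<\delta\le1/8$, $M\ge2$, and $0\le\tau\le1$. Consider all $[0,1]$-valued losses, all classes of size at most $M$, and all distributions with $R^*\le\tau$. The number of queries necessary and sufficient to guarantee excess risk at most $\varepsilon$ with probability $1-\delta$ is*

$$\Theta\!\left(\frac{r-1+k(\tau+\varepsilon)^{1/r}}{\varepsilon^2}\log\frac M\delta\right),$$

*with universal implied constants.*

### B. Results and Interpretation

**Table I.** Sample sizes up to constants, divided by $\log(M/\delta)$.

| Query size $m$ | From (1), any $R^*$ | Minimax, constant $R^*$ | Minimax, $R^*=0$ |
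|---|---|---|---|
| $1$ | $k/\varepsilon^2$ | $k/\varepsilon^2$ | $k/\varepsilon$ |
| $2$ | $k/\varepsilon^2$ | $k/\varepsilon^2$ | $k/\varepsilon^{3/2}+1/\varepsilon^2$ |
| $3$ | $k/\varepsilon^2$ | $k/\varepsilon^2$ | $k/\varepsilon^{5/3}+1/\varepsilon^2$ |
| $k/2$ | $k^2/\varepsilon^2$ | $k/\varepsilon^2$ | $k/\varepsilon^2$ |
| $k-2$ | $k^3/\varepsilon^2$ | $k/\varepsilon^2$ | $k/\varepsilon^{3/2}+1/\varepsilon^2$ |

Table I assumes $k\ge6$. At constant risk, all query sizes are equally informative up to constants. At small risk they differ: a small risk saves more than a constant factor exactly when $r$ is small compared with both $k$ and $\log(1/(R^*+\varepsilon))$.

For $R^*=0$ and $r\ge2$, the minimax error has two phases. It decays as $n^{-r/(2r-1)}$ until it reaches order $((r-1)/k)^r$, and as $n^{-1/2}$ afterwards. These are worst-case statements over bounded losses. A particular loss, such as the zero-one loss, can admit faster rates.

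## VI. Conclusion

We determined the minimax excess risk of learning from random label-subset queries at every level of the best risk. The rate is governed by $V(\tau)=r-1+k\tau^{1/r}$, and it is attained by rewriting each level set of the loss separately.

The results are statistical. The learner for infinite classes uses covers, and we make no claim about its computational cost or empirical performance. Sharp rates for individual losses and for noisy responses are not addressed here.

## Appendix A: Proofs for Section III

We use Bernstein's inequality in the following form. If independent centered variables satisfy $|X_i|\le B$ and $n^{-1}\sum_i\mathbb EX_i^2\le v$, then with probability at least $1-2e^{-z}$,

$$\Big|\frac1n\sum_iX_i\Big|\le\sqrt{\frac{2vz}n}+\frac{2Bz}{3n}.\tag{6}$$

**Proof of Lemma 1.** Fix $y$ and put $\iota=\mathbf 1\{y\in A\}$. The event $s=1$ has probability $r/k$. Conditionally on it, $G=|L\cap A|-\iota$ is hypergeometric. Its mean is $\bar G=(r-1)(|A|-\iota)/(k-1)$, and its variance is at most $\bar G$. On this event,

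$$\Lambda_A=\frac kr\Big(\iota+\frac{k-1}{k-r}(G-\bar G)\Big).$$

This proves unbiasedness. Since $(k-1)/(k-r)\le2$ and $|G-\bar G|\le r-1$, we have $|\Lambda_A|\le2k$. Also,

$$\mathbb E[\Lambda_A^2\mid y]\le\frac kr\Big(\iota+\frac{4(r-1)|A|}{k-1}\Big)\le\frac kr\iota+4|A|.$$

Finally, $\Pr[y\in L\subseteq A\mid y]=\iota/w_{|A|}$, which gives both claims about $\Pi_A$. ∎

**Proof of Theorem 1.** Unbiasedness follows by integrating Lemma 1 over $\alpha$.

The weights $w_j=\frac kr\prod_{i=1}^{r-1}\frac{k-i}{j-i}$ are non-increasing in $j$, and $w_k=k/r$. If $t<k$, then $t-r+1>k\tau^{1/r}$, so $w_t\le(k/r)\tau^{1/r-1}$. This inequality also holds when $t=k$. Hence

$$w_t\le V(\tau)/\tau,\qquad t-1\le V(\tau).$$

By Lemma 1, every set $A$ satisfies

$$\big(\mathbb E[U_A^2\mid y]\big)^{1/2}\le\sqrt{w_t}\,\mathbf 1\{y\in A\}+2\sqrt{t-1}.$$

Minkowski's inequality applied to (4) gives

$$\big(\mathbb E[T_\tau^2\mid y]\big)^{1/2}\le\sqrt{V(\tau)}\,\big(|b_y|/\sqrt\tau+4\big).$$

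The second-moment bound follows from $(p+4)^2\le5(p^2+4)$.

If $b\ge0$, the second term in (4) is $U_\emptyset=0$. Thus $|T_\tau|\le\max\{2k,w_t\}\le2V(\tau)/\tau$ by (3). The last assertions follow because $L$ is independent of $(x,y)$ and $\ell^2\le\ell$. ∎

**Proof of Corollary 1.** Put $u=\log(2M/\delta)/n$. The centered summands are bounded by $3V(\tau)/\tau$. By (6) and a union bound, with probability at least $1-\delta$, all $f$ satisfy

$$|\widehat R_\tau(f)-R(f)|\le\sqrt{10V(\tau)\Big(4+\frac{R(f)}\tau\Big)u}+\frac{2V(\tau)u}\tau\le\frac\varepsilon8\Big(1+\frac{R(f)}\tau\Big).$$

The last step uses $V(\tau)u\le\varepsilon^2/C$ and $\varepsilon\le\tau$. The excess risk $\Delta$ of a minimizer therefore satisfies $\Delta\le\frac\varepsilon8(4+\Delta/\tau)\le\varepsilon/2+\Delta/8$. ∎

## Appendix B: Proofs of the Upper Bounds

**Proof of Lemma 2.** Let $h=\sqrt{a_f}$. For each $l$, fix a $2^{-l}$-cover of size at most $\mathcal N_l$, and choose a center $g_l$ within $2^{-l}$ of $h$. Put $h_0=0$ and $h_l=(g_l-2^{-l})_+$. Then $0\le h-h_l\le2^{1-l}$ for all $l\ge0$, so $|h_l-h_{l-1}|\le2^{2-l}$. Define

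$$b_{f,l}=2^{l-3}(h_l^2-h_{l-1}^2),\qquad e_f=h^2-h_q^2.$$

Since $h_l+h_{l-1}\le2h$, we have $|b_{f,l}|\le h$. Also $0\le e_f\le2^{2-q}h\le4h/\sqrt n$. The array $b_{f,l}$ is determined by at most two centers, each chosen from at most $\mathcal N_l$ possibilities. ∎

Write $R_n(f)=n^{-1}\sum_i\ell(f(x_i),y_i)$ for the unobserved supervised empirical risk. The next two lemmas compare $\widetilde R_\tau$ with $R_n$, and $R_n$ with $R$.

**Lemma B.1.** *Condition on $(x_i,y_i)_{i\le n}$, and fix $\tau\in(0,1]$ and $\lambda\ge1$. With conditional probability at least $1-2(\delta/8)^\lambda$, all $f$ satisfy*

$$|\widetilde R_\tau(f)-R_n(f)|\le\xi_\tau\max\{\lambda,\ R_n(f)/\tau\}.$$

*Proof.* Consider independent $X_i$ with average second moment at most $v$, and let $B=\sqrt{nv/z}$. Since $|X-[X]_B|\le X^2/(4B)$, clipping changes the average mean by at most $\frac14\sqrt{vz/n}$. The centered clipped variables are bounded by $2B$. By (6), with probability at least $1-2e^{-z}$,

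$$\Big|\frac1n\sum_i\big([X_i]_B-\mathbb EX_i\big)\Big|\le\Big(\sqrt2+\frac43+\frac14\Big)\sqrt{\frac{vz}n}\le3\sqrt{\frac{vz}n}.\tag{7}$$

Let $b$ be a possible value of $b_{f,l}$, and put

$$\lambda_b=\max\Big\{\lambda,\ \frac1{n\tau}\sum_ib_{i,y_i}^2\Big\}.$$

By Theorem 1, the variables $T_\tau(b_i;L_i,s_i)$ have means $b_{i,y_i}$ and average second moment at most $25V(\tau)\lambda_b$. Apply (7) with $v=25V(\tau)\lambda_b$ and $z=\lambda_bz_l$. The clipping level is exactly $B_l$. The error is at most $15\lambda_b\sqrt{V(\tau)z_l/n}$, except with probability $2e^{-\lambda z_l}$. Over all $l$ and $b$, the failure probability is at most

$$\sum_l2\mathcal N_l^2e^{-\lambda z_l}\le2(\delta/8)^\lambda.$$

Now fix $f$ and let $\lambda_f=\max\{\lambda,R_n(f)/\tau\}$. Each of its increments has $\lambda_b\le\lambda_f$, because $b^2\le a_f$. The increments therefore contribute at most $120\lambda_fK\sqrt{V(\tau)/n}$. By Jensen's inequality, the remainder $e_f$ contributes at most

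$$4\sqrt{R_n(f)/n}\le4\sqrt{\lambda_f\tau/n}\le8\lambda_fK\sqrt{V(\tau)/n}.\qquad∎$$

**Lemma B.2.** *Let $\kappa=27K/\sqrt n$. With probability at least $1-\delta/2$, all $f$ satisfy $|\sqrt{R_n(f)}-\sqrt{R(f)}|\le\kappa$.*

*Proof.* Let $R_n'$ be the empirical risk on an independent sample. For fixed $f$ with $R(f)>0$,

$$\mathbb E\big(\sqrt{R_n'(f)}-\sqrt{R(f)}\big)^2\le\operatorname{Var}(R_n'(f))/R(f)\le1/n.$$

The left side is zero if $R(f)=0$. Thus the deviation is at most $\sqrt{2/n}\le3K/\sqrt n$ with probability at least $1/2$. Applying this to a function that violates the claim on the first sample gives

$$\Pr\Big[\sup_f|\sqrt{R_n}-\sqrt R|>\kappa\Big]\le2\Pr\Big[\sup_f|\sqrt{R_n}-\sqrt{R_n'}|>\frac{24K}{\sqrt n}\Big].\tag{8}$$

Condition on both samples, and apply Lemma 2 to their $2n$ instances. Swap the two $i$th examples independently with probability $1/2$. This preserves the joint law of the samples and each sum $S_f=R_n(f)+R_n'(f)$.

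For an increment of $f$ at scale $l$, the difference of its two empirical means is $n^{-1}\sum_i\pm d_i$, with independent signs and $\sum_id_i^2\le2nS_f$. By Hoeffding's inequality, $|\sum_i\pm d_i|\le(2z_l\sum_id_i^2)^{1/2}$ except with probability $2e^{-z_l}$. The union bound over all increments is at most $\delta/4$.

Both empirical means of the remainder lie in $[0,4\sqrt{S_f/n}]$. Outside the exceptional event, therefore,

$$|R_n(f)-R_n'(f)|\le(16K+4)\sqrt{S_f/n}\le24K\sqrt{S_f/n}.$$

Since $\sqrt{S_f}\le\sqrt{R_n(f)}+\sqrt{R_n'(f)}$, the right side of (8) is at most $\delta/2$. ∎

**Proof of Theorem 2.** Work on the event of Lemma B.2. For admissible $\tau$, the inequalities $V(\tau)\ge\tau$ and $\xi_\tau\le\tau/16$ give

$$\kappa\sqrt\tau\le\xi_\tau/4,\qquad \kappa\le\sqrt\tau/64,\qquad \kappa^2\le\xi_\tau/256.\tag{9}$$

*Part 1.* We have $R_n(f)\le2R(f)+2\kappa^2\le2R(f)+\tau$ and

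$$|R_n(f)-R(f)|\le2\kappa\sqrt{R(f)}+\kappa^2\le\xi_\tau(1+R(f)/\tau).$$

Lemma B.1 with $\lambda=1$ now gives $|\widetilde R_\tau(f)-R(f)|\le3\xi_\tau(1+R(f)/\tau)$. The total failure probability is at most $3\delta/4$.

*Part 2.* If no level is admissible, then $\xi_1>1/16$. Since $V(1)\le2k$, this implies $kD/n\ge c$, and the claim is trivial.

Otherwise, let $\mu=\inf_fR_n(f)$, let $\sigma$ be the smallest admissible dyadic level with $\sigma\ge\mu$, and put $\xi=\xi_\sigma$. These quantities depend only on the latent sample. We may therefore apply Lemma B.1 to each $\tau=2^j\sigma\le1$, $j\ge0$, with $\lambda=j+1$. The failure probabilities sum to at most $2\delta/7$, so together with Lemma B.2 the total is below $\delta$.

*Selection of the level.* For these levels, (3) gives

$$(j+1)\xi_\tau\le(j+1)2^{j/2}\xi\le2^{j+1}\sigma/16=\tau/8.$$

Using also $\xi_\tau\le\tau/16$, we obtain

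$$|\widetilde R_\tau(f)-R_n(f)|\le\tfrac18\max\{\tau,R_n(f)\}\quad\text{for all }f.\tag{10}$$

The maps $p\mapsto p\pm\frac18\max\{\tau,p\}$ are continuous and increasing, and $\mu\le\tau$. Hence $|\min_f\widetilde R_\tau(f)-\mu|\le\tau/8$.

It follows that (5) fails for every $\tau\ge4\sigma$. If $\sigma>\tau_{\min}$, then $\mu>\sigma/2$, so (5) holds at $\sigma$. In all cases, $\hat\tau\in\{\sigma,2\sigma\}$.

*Excess risk at the selected level.* We have $\widetilde R_{\hat\tau}(\hat f)\le9\hat\tau/8$, so (10) forces $R_n(\hat f)\le2\hat\tau\le4\sigma$. By Lemma B.1, every $f$ with $R_n(f)\le2\hat\tau$ is estimated with error at most $2\xi_{\hat\tau}\le3\xi$. Comparing $\hat f$ with functions whose empirical risks tend to $\mu$ gives $R_n(\hat f)\le\mu+6\xi$.

By Lemma B.2 and (9),

$$R(\hat f)\le R_n(\hat f)+4\kappa\sqrt\sigma+\kappa^2\le R_n(\hat f)+2\xi,\qquad |\mu-R^*|\le2\kappa\sqrt\sigma+\kappa^2\le\xi.$$

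Thus $R(\hat f)-R^*\le9\xi$.

*Size of $\xi$.* If $\sigma>\tau_{\min}$, then $\sigma<2\mu\le2(R^*+\xi)$. If $\sigma=\tau_{\min}$, then $\xi\ge\xi_{\sigma/2}>\sigma/32$. In both cases $\sigma\le32(R^*+\xi)$. With $u=D/n$, (3) yields

$$\xi^2\le CV(R^*+\xi)u\le CV(R^*)u+Cku\,\xi^{1/r}.$$

If the first term is the larger, then $\xi\le C\sqrt{V(R^*)u}$. Otherwise $\xi^{2-1/r}\le Cku$, and so $\xi\le C(ku)^{r/(2r-1)}$. ∎

**Proof of Corollary 2.** The finite case follows from $\mathcal N_l\le M$.

For a $[0,1]$-valued class on $N$ points and $0<\gamma\le1/2$, Theorems 12.2 and 12.8 of [19] bound the logarithm of the maximum-norm $\gamma$-covering number by, respectively,

$$Cd\log(2N/\gamma)\qquad\text{and}\qquad C(1+\mathrm{fat}_{\gamma/4})\log^2(2N/\gamma).$$

Here $d\ge1$ bounds the pseudo-dimension, and $\mathrm{fat}$ is the fat-shattering dimension. Apply these bounds with $N=2nk$ and $\gamma=2^{-l}$.

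Taking square roots preserves pseudo-dimension, which gives the second case. A $\gamma$-shattered set has empirical Rademacher complexity at least $\gamma$, so $\mathrm{fat}_\gamma\le\Gamma^2/\gamma^2$ in the third case. Each of the $q$ terms of $\mathcal J$ is then at most $C\Gamma\log(nk)$. ∎

## Appendix C: Proofs for Section V

### The construction

Fix an integer $d\ge1$ and numbers $0<\eta\le\theta\le1/400$. Set $g=1$ if $r=1$, and otherwise set

$$g=\max\big\{\lfloor r/2\rfloor,\ \lfloor k\theta^{1/r}/4\rfloor\big\}.$$

For $r\ge2$, we have $g\ge1$ and

$$2g\le k/2,\qquad V(\theta)\le2g+4(g+1)\le10g.\tag{11}$$

Choose disjoint label sets $A_0,A_1$ of size $g$. Call the remaining labels *neutral*. For a score vector $v$, let $\bar v$ be its first coordinate clipped to $[0,1]$. Define $\ell(v,y)=|\bar v-j|$ for $y\in A_j$, and $\ell(v,y)=0$ for neutral $y$.

Let $\mathcal X=\{0,1,\dots,d\}$. For $\omega\in\{0,1\}^d$, let $f_\omega(0)=0$ and $f_\omega(i)=(\omega_i,0,\dots,0)$. These $2^d$ functions form $\mathcal F$.

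To sample from $P_\omega$, draw $i$ uniformly from $\{1,\dots,d\}$ and proceed as follows.

- With probability $\theta$, output $x=i$ and a uniform label in $A_{\omega_i}$.
- With probability $\theta-\eta$, output $x=i$ and a uniform label in $A_{1-\omega_i}$.
- Otherwise, if $r\ge2$, output $x=i$ and a uniform neutral label. If $r=1$, output $x=0$ and the label in $A_0$.

Then $R^*=R(f_\omega)=\theta-\eta$, and every predictor $f$ satisfies

$$R(f)-R^*\ge\eta\,\rho_\omega(f),\qquad \rho_\omega(f)=\frac1d\sum_{i=1}^d|\bar f(i)-\omega_i|.\tag{12}$$

Let $Q_\omega$ be the law of one observation $(x,L,s)$. We use the squared Hellinger distance

$$H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2\le\sum\frac{(Q-Q')^2}{Q+Q'}.$$

**Lemma C.1.** *If $\omega,\omega'$ differ in one coordinate, then*

$$H^2(Q_\omega,Q_{\omega'})\le\frac{180\,\eta^2}{d\,V(\theta)}.$$

*Proof.* Only observations with $x=i$ contribute, where $i$ is the differing coordinate.

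If $r=1$, the probabilities differ only for $L\in\{A_0,A_1\}$. Each of these four outcomes has probability $\theta/(dk)$ under one law and $(\theta-\eta)/(dk)$ under the other. Hence $H^2\le4\eta^2/(dk\theta)$, and $V(\theta)=k\theta$.

Let $r\ge2$, and let $p_0,p_1$ be the two label laws at $x=i$. The two responses give $dH^2\le I_r+I_{k-r}$, where

$$I_h=\mathbb E\,\frac{(p_0(S)-p_1(S))^2}{p_0(S)+p_1(S)}$$

and $S$ is a uniform $h$-subset. We show that $I_h\le9\eta^2/g$ for $h\ge r$. By (11), this proves the lemma.

Put $X_j=|S\cap A_j|$, $W=X_0+X_1$, and $Z=h-W$. Then

$$|p_0(S)-p_1(S)|=\frac\eta g|X_0-X_1|,\qquad p_0(S)+p_1(S)\ge\frac{\theta W}g+\frac Zk.$$

The hypergeometric variance formula gives

$$\mathbb E[(X_0-X_1)^2\mid W]=\frac{W(2g-W)}{2g-1}\le W.\tag{13}$$

*Sets containing a neutral label.* Let $k_0=k-2g\ge k/2$. By Vandermonde's identity,

$$\mathbb E\frac W{Z+1}=\frac{2g}{k_0+1}\binom kh^{-1}\sum_{w=1}^h\binom{2g-1}{w-1}\binom{k_0+1}{h-w+1}\le\frac{4g}k.$$

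Since $1/Z\le2/(Z+1)$ for $Z\ge1$, these sets contribute at most

$$\frac{2k\eta^2}{g^2}\,\mathbb E\frac W{Z+1}\le\frac{8\eta^2}g.$$

*Sets containing no neutral label.* If $2g\le r$, such a set exists only when $S=A_0\cup A_1$, and then its contribution is zero. If $2g>r$, the definition of $g$ gives $2g/k\le\theta^{1/r}$. Hence $\Pr[Z=0]\le(2g/k)^h\le\theta$. By (13), the contribution is at most $\eta^2\Pr[Z=0]/(g\theta)\le\eta^2/g$. ∎

### Proof of Theorem 3

Put $u=\log(M/\delta)/n$, and choose

$$\eta=\frac{\min\{1,\Psi(\tau,u)\}}{6000},\qquad \theta=\frac\tau{800}+\eta.$$

Then $\theta\le1/400$ and $R^*=\tau/800\le\tau$. We claim that

$$\eta^2\le V(\theta)u/3000.\tag{14}$$

If the first term of $\Psi$ is the larger, then $\eta^2\le V(\tau)u/3000^2$, and $V(\tau)\le800V(\theta)$. Otherwise $\eta^{2-1/r}\le ku/3000$, and $k\eta^{1/r}\le V(\theta)$. This proves (14). By Lemma C.1, neighboring laws satisfy

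$$nH^2\le\frac{0.06\log(M/\delta)}d.\tag{15}$$

We use the standard inequalities [18, Ch. 2]

$$\mathrm{TV}(Q^n,Q'^n)\le\sqrt{nH^2},\qquad 1-\mathrm{TV}(Q^n,Q'^n)\ge\tfrac12(1-H^2/2)^{2n}.$$

*Case $M\ge1/\delta$.* Take $d=\lfloor\log_2M\rfloor\ge\frac14\log(M/\delta)$. By (15), neighboring sample laws have total variation at most $1/2$. For neighbors differing at $i$, it follows that

$$\mathbb E_\omega|\bar{\hat f}(i)-\omega_i|+\mathbb E_{\omega'}|\bar{\hat f}(i)-\omega_i'|\ge\tfrac12.$$

Averaging over $i$ and $\omega$ gives an $\omega$ with $\mathbb E_\omega\rho_\omega(\hat f)\ge1/4$. Since $\rho_\omega\le1$, the event $\rho_\omega(\hat f)\ge1/8$ has probability at least $1/7>\delta$. By (12), the excess risk on this event is at least $\eta/8$.

*Case $M<1/\delta$.* Take $d=1$, so that $nH^2\le\frac18\log(1/\delta)$. By data processing, $H^2\le H^2(P_0,P_1)\le2\eta^2/\theta\le1$. Hence $1-H^2/2\ge e^{-H^2}$.

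Rounding $\bar{\hat f}(1)$ gives a test of $\omega$. Under one of the two laws, it errs with probability at least

$$\tfrac14e^{-2nH^2}\ge\tfrac14\delta^{1/4}>\delta.$$

An error implies excess risk at least $\eta/2$.

*Other query laws.* For fixed $A_0,A_1$, the squared Hellinger distance is linear in the query law and is the same for all neighboring pairs. Its average over all placements of $A_0,A_1$ equals its value under uniform queries. Some placement therefore satisfies Lemma C.1, and the rest of the proof is unchanged.

*Top-$h$ error.* Let $r\ge2$ and $h=k-g$. A prediction now omits a set $O$ of $g$ labels and incurs loss $\mathbf 1\{y\in O\}$. Let $f_\omega$ omit $A_{1-\omega_i}$ at $i$.

By (11), $g\ge k\sqrt\theta/10\ge2k\theta$. Thus each neutral label has conditional probability at least $1/(2k)\ge\theta/g$. The conditional risk at $i$ is therefore at least $\theta-\eta|O\cap A_{1-\omega_i}|/g$. Consequently (12) holds with $\bar f(i)=|O\cap A_0|/g$, and the same proof applies. ∎

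### Proof of Corollary 3

Let $u=\log(M/\delta)/n$. If $V(\tau+\varepsilon)u\le\beta\varepsilon^2$ with $\beta\le1$, then $V(\tau)u\le\beta\varepsilon^2$ and $ku\le\beta\varepsilon^{2-1/r}$. Hence $\Psi(\tau,u)\le2\sqrt\beta\,\varepsilon$, and Theorem 2 gives sufficiency for a small constant $\beta$.

Conversely, suppose that accuracy $\varepsilon$ is attainable and that $\varepsilon$ is below the constant of Theorem 3. Then $\Psi(\tau,u)\le\alpha\varepsilon$ for a universal $\alpha\ge1$. By (3),

$$V(\tau+\varepsilon)u\le V(\tau)u+k\varepsilon^{1/r}u\le2\alpha^2\varepsilon^2.\qquad∎$$

## Appendix D: Proof of Proposition 1

*Part 1.* Use the construction of Appendix C with $d=1$ and $\eta=\theta=\tau/400$, and let $b=\mathbf 1_{A_0}$. The means of $T$ under the two laws are $\theta$ and $0$. By the Cauchy–Schwarz inequality and Lemma C.1,

$$\theta^2\le2H^2(Q_0,Q_1)\,(\mathbb E_0T^2+\mathbb E_1T^2)\le\frac{360\,\theta^2}{V(\theta)}(\mathbb E_0T^2+\mathbb E_1T^2).$$

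One of the second moments is therefore at least $V(\theta)/720\ge cV(\tau)$.

*Part 2.* Write $o=(L,s)$ and $T(b;o)=\sum_jb_j\psi_j(o)$. Let $S_o$ be the set of labels consistent with $o$, and put $N=\binom kr$. There are $2N$ observations. Each has $|S_o|\ge2$ and $\Pr[o\mid y]=\mathbf 1\{y\in S_o\}/N$.

Unbiasedness gives $k=N^{-1}\sum_o\sum_{j\in S_o}\psi_j(o)$. Moreover,

$$\Sigma:=\sum_y\sum_{j\ne y}\mathbb E[\psi_j^2\mid y]\ge\frac1N\sum_o(|S_o|-1)\sum_{j\in S_o}\psi_j(o)^2.$$

By the Cauchy–Schwarz inequality,

$$k^2\le\Sigma\cdot\frac1N\sum_o\frac{|S_o|}{|S_o|-1}\le4\Sigma.$$

Thus some $y$ has $\sum_{j\ne y}\mathbb E[\psi_j^2\mid y]\ge k/4$. Set $b_y=0$, and let the other coordinates of $b$ be independent fair bits. For each $o$, the average of $T(b;o)^2$ over $b$ is at least $\frac14\sum_{j\ne y}\psi_j(o)^2$. Some $b$ therefore has $\mathbb E[T^2\mid y]\ge k/16$, while $\mathbb E[T\mid y]=0$. ∎
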